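# Worst-case error bounds and curvature of weighted central paths in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Monteiro proved that, under strict complementarity, the weighted central paths defined by $X^{1/2}SX^{1/2}=\nu W$ approach their limits at the rate $\mathcal O(\sqrt\nu)$. We study how late this behavior can begin and how much a path can turn. For strictly complementary problems of order $n$ whose data have bounded bit length, the worst-case constant in their error bound is $2^{2^{\Theta(n^2)}}$. The lower bound is attained by strictly feasible problems with $\Theta(n^2)$ constraints and a unique primal-dual solution. On these problems, a method that moves along polynomial arcs of degree less than $2^{(n-3)/7}$, inside a fixed wide neighborhood of the feasible central path, needs $2^{\Omega(n^2)}$ steps to get from duality gap $n$ to within a distance of order $1/n$ of the solution.

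We also show that the worst-case total curvature of a weighted infeasible central path is $2^{\Theta(n^2)}$, where the lower bound uses a very small weight $W$. For the feasible central path we prove the weaker lower bound $n^{(1/2-o(1))n}$, which still exceeds what is possible in linear programming. As a by-product, there are strictly feasible linear matrix inequalities of order $n$ with bounded integer coefficients all of whose solutions have norm $2^{2^{\Omega(n^2)}}$.

**Key words:** Weighted central path, error bound, superlinear convergence, total curvature, semidefinite programming.

**AMS subject classification:** 90C22, 90C51, 90C60, 14P10

## 1 Introduction

Consider the pair of semidefinite programming (SDP) problems

$$(P)\quad \min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad (D)\quad \max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\},$$

where $X,S,C$ are symmetric matrices of order $n$ and $b\in\mathbb R^m$. The $(W,\Delta C,\Delta b)$-weighted central path consists of the solutions $p(\nu)=(X(\nu),S(\nu))$, $\nu\in(0,1]$, of

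$$\mathcal AX=b+\nu\Delta b,\quad \mathcal A^*y+S=C+\nu\Delta C,\quad X^{1/2}SX^{1/2}=\nu W,\quad X,S\succ0. \tag{1}$$

Assuming strict complementarity, Lu and Monteiro [10] showed that $p$ is analytic in $\sqrt\nu$ at $0$ and that

$$\|p(\nu)-p(0)\|_F\le M\big(\nu+\sqrt\nu\,\|W_{BN}\|_F\big), \tag{2}$$

where $W_{BN}$ is the off-diagonal block of $W$ with respect to the optimal partition. Estimates of this kind underlie the superlinear convergence of interior-point methods [2, 9, 19]. They do not say how large $M$ is, or how long a method must run before its asymptotic rate applies. This paper answers both questions in the worst case, up to a constant factor in the exponent.

The earlier upper and lower bounds that we know of are far apart. Real algebraic geometry gives upper bounds exponential in $n^2$. Porkolab and Khachiyan [18] showed that a feasible linear matrix inequality of order $n$ in $m$ variables, with $L$-bit integer coefficients, has a solution $x$ with $\log\|x\|\le L\,n^{\mathcal O(\min\{m,n^2\})}$. Basu and Mohammad-Nezhad [4] bounded the degree of the central path, and the reciprocal of its convergence exponent, by $2^{\mathcal O(m+n^2)}$.

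The known bad examples are exponential only in $n$. In Khachiyan's example $\log\|x\|$ is $2^{\Omega(n)}$ [17, 18]. Sturm's Hölder exponents [21] are at worst $2^{1-n}$. Allamigeon, Benchimol, Gaubert and Joswig [3] constructed linear programs whose central paths have total curvature $2^{\Omega(n)}$. These constructions, like the simulation of arithmetic circuits by Tarasov and Vyalyi [22], spend at least one row of the matrix on each nonlinear operation.

We show that $n^2$ is the correct exponent for the constant $M$, for the number of path-following steps, and for the curvature of the paths (1). For the first two, this holds even with small data and a unique, strictly complementary solution.

The construction uses the off-diagonal block of $X$. The constraint $\left[\begin{smallmatrix}I&Y\\Y^T&Z\end{smallmatrix}\right]\succeq0$ forms a matrix product when it is tight, and we arrange for this single product to carry out $\Theta(n^2)$ *successive* squarings. The arrangement is inspired by Strassen's theorem [20] that the product of two $k\times k$ matrices degenerates to $\Omega(k^2)$ independent scalar products. His argument removes unwanted terms by letting a parameter tend to zero, which would destroy our bound on the data. Instead we order the products so that repeated squaring makes the unwanted terms negligible. Tightness follows from a perturbation argument in the spirit of [6].

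The paper is organized as follows. Section 2 states the assumptions and some known facts. Section 3 constructs the problems. Section 4 treats the error bound, Section 5 the number of steps, and Section 6 the total curvature. Section 7 contains concluding remarks.

### 1.1 Notation

$\mathcal S^n$ is the space of real symmetric matrices of order $n$, and $X\bullet Y=\operatorname{tr}(X^TY)$. The Euclidean and spectral norms are written $\|\cdot\|$. The Frobenius norm is written $\|\cdot\|_F$ and is also applied to pairs of matrices. The imaginary unit is $\mathrm i$, and $e_1$ is the first unit vector. The data $(\mathcal A,b,C,\Delta C,\Delta b)$ have *length* $L\ge1$ if their entries are fractions with a common denominator, and this denominator and all numerators are at most $2^L$ in absolute value. Constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute in all bounds involving $n$.

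## 2 Preliminaries

We work under the assumptions of [10].

**A.1** $\mathcal A$ is onto.

**A.2** There is a feasible pair with $X^*S^*=0$ and $X^*+S^*\succ0$.

**A.3** $\|W-\tau I\|<\tau/\sqrt2$ for some $\tau>0$, and the pair of problems with data $(\mathcal A,b+\Delta b,C+\Delta C)$ is strictly feasible.

By A.1, $S$ determines $y$, so we usually omit $y$. If $\Pi$ is the orthogonal projector onto the range of $X^*$, then $\|W_{BN}\|_F=\|\Pi W(I-\Pi)\|_F$. The projector does not depend on the pair chosen in A.2.

The next result collects Proposition 2.1 (with its proof) and Theorems 3.2 and 5.7 of [10]. The existence statement goes back to [16], and analyticity of the central path at $0$ to [8].

**Proposition 2.1** *Assume A.1–A.3.*

*i) For each $\nu\in(0,1]$, system (1) has a unique solution, and its Jacobian with respect to $(X,S,y)$ is nonsingular there. The path $p$ is analytic and converges to an optimal pair $p(0)$ as $\nu\downarrow0$.*

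*ii) For fixed $(\Delta C,\Delta b)$, there is a finite $M$ such that (2) holds for all $\nu\in(0,1]$ and all $W$ with $\|W-I\|\le1/2$.*

From now on, $M$ denotes the least such constant.

For a feasible pair let $\mu=X\bullet S/n$. For $\theta\in(0,1]$, the *wide neighborhood* $\mathcal N(\theta)$ consists of the strictly feasible pairs with $\lambda_{\min}(XS)\ge\theta\mu$. The following facts are standard.

**Lemma 2.2** *Let $(X,S)\in\mathcal N(\theta)$. Then $X_{ii}S_{ii}\ge\theta\mu$ for every $i$. If $\hat X$ is feasible for $(P)$ and its cost exceeds the optimal value by at most $\mu$, then $X\succeq\theta\hat X/(n+1)$.*

*Proof.* We have $S\succeq\theta\mu X^{-1}$ and $(X^{-1})_{ii}\ge1/X_{ii}$, which gives the first claim. The second follows from

$$\theta\mu\operatorname{tr}(X^{-1}\hat X)\le\hat X\bullet S=X\bullet S+C\bullet(\hat X-X)\le(n+1)\mu.\qquad∎$$

The *total curvature* $\kappa(\gamma)$ of a regular $C^2$ curve $\gamma$ is the length of the curve traced by its unit tangent. Weighted paths are regular because $X(\nu)\bullet S(\nu)=\nu\operatorname{tr}W$. We use three classical facts.

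**C.1** $\kappa(\gamma)$ is $\pi$ times the average, over unit vectors $a$, of the number of zeros of $\langle a,\dot\gamma\rangle$.

**C.2** $\kappa(\gamma)$ is at least the sum of the turning angles of any inscribed polygon.

**C.3** If $\|\gamma\|\le R$, then the length of $\gamma$ is at most $R(2+\kappa(\gamma))$.

For the first two see [11]. The third follows by parametrizing by arc length and integrating $\langle\dot\gamma,\dot\gamma\rangle$ by parts.

## 3 An SDP of order $n$ that performs $\Theta(n^2)$ squarings

Fix an integer $k\ge2$ and put

$$\ell=k^2,\qquad n=7k+3,\qquad D=2^k.$$

In this section we construct a problem $P(z)$ of order $n$ whose right-hand side depends on a complex number $z$ with $0<|z|\le1/25$. Its optimal solution contains the result of $\ell$ approximate squarings of $z$.

Index the coordinates of $\zeta\in\mathbb C^\ell$ both by pairs $(i,j)\in\{1,\dots,k\}^2$ and by their lexicographic positions $g=(i-1)k+j$. Coordinates with a pair index outside this range are read as $0$. Define $(2k-1)\times k$ matrices, with rows indexed by $|h|<k$, by

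$$F(\zeta)_{hi}=\zeta_{i,i-h},\qquad G(\zeta)_{hj}=\zeta_{j+h,j}.$$

Each coordinate of $\zeta$ occurs exactly once in each matrix, so both have Frobenius norm $\|\zeta\|$. Let $q(\zeta)=F(\zeta)^TG(\zeta)$, without conjugation, and view it as a vector in $\mathbb C^\ell$. Then

$$\|q(\zeta)-q(\zeta')\|\le(\|\zeta\|+\|\zeta'\|)\,\|\zeta-\zeta'\|. \tag{3}$$

The substitution $h=i-j+d$ gives

$$q_{ij}(\zeta)=\zeta_{ij}^2+\sum_{d\ne0}\zeta_{i,j-d}\,\zeta_{i+d,j}. \tag{4}$$

Every term of the sum has a factor that comes *later* than $(i,j)$: the second factor if $d>0$, and the first if $d<0$.

Let $\sigma(\xi_1,\dots,\xi_\ell)=(0,\xi_1,\dots,\xi_{\ell-1})$.

**Lemma 3.1** *The equation $\zeta=ze_1+\sigma q(\zeta)$ has a unique solution with $\|\zeta\|\le1/20$. It depends continuously on $z$ and is real when $z$ is real. With $\zeta_{\ell+1}\equiv q_\ell(\zeta)$, we have*

$$|\zeta_{g+1}-\zeta_g^2|\le|\zeta_g|^2/9,\qquad g=1,\dots,\ell, \tag{5}$$

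*and consequently*

$$(8|z|/9)^{2^\ell}\le|\zeta_{\ell+1}|\le(10|z|/9)^{2^\ell}. \tag{6}$$

*Proof.* By (3), the map $\zeta\mapsto ze_1+\sigma q(\zeta)$ sends the ball of radius $1/20$ into itself and has Lipschitz constant $1/10$ there. This proves the first two assertions.

Fix $g$, and let $\zeta'$ be obtained from $\zeta$ by setting all coordinates after the $g$th to zero. By (4), $q_g(\zeta')=\zeta_g^2$, and all later coordinates of $q(\zeta')$ vanish. The coordinates $g,\dots,\ell$ of $q(\zeta)$ form the vector $\xi=(\zeta_{g+1},\dots,\zeta_{\ell+1})$. Hence (3) gives

$$\|\xi-\zeta_g^2e_1\|\le\|\zeta-\zeta'\|/10\le\|\xi\|/10.$$

Thus $\|\xi\|\le10|\zeta_g|^2/9$, and (5) follows. Since $\zeta_1=z$, induction gives (6). ∎

We now linearize $q$. Define the real $(2k-1)\times4k$ matrix

$$Y(\zeta)=[\operatorname{Re}F(\zeta),\ \operatorname{Im}F(\zeta),\ \operatorname{Re}G(\zeta),\ \operatorname{Im}G(\zeta)].$$

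For $Z\in\mathcal S^{4k}$, partitioned into $k\times k$ blocks, let

$$\mathcal Q(Z)=(Z_{13}-Z_{24})+\mathrm i(Z_{14}+Z_{23})\in\mathbb C^\ell,\qquad \omega(Z)=\operatorname{Re}\mathcal Q_\ell(Z).$$

Then $\mathcal Q(I)=0$ and

$$\mathcal Q(Y(\zeta)^TY(\zeta))=q(\zeta),\qquad \|\mathcal Q(Z)\|\le\|Z\|_F,\qquad \|Y(\zeta)\|_F=\sqrt2\,\|\zeta\|. \tag{7}$$

**Definition 1** The variable $X\in\mathcal S^n$ of problem $P(z)$ has five diagonal blocks:

$$X_1=\begin{bmatrix}I&Y\\Y^T&Z\end{bmatrix}\quad\text{with } Y=Y(ze_1+\sigma\mathcal Q(Z)),$$

$$X_2=\begin{bmatrix}1&u^T\\u&V\end{bmatrix}\quad\text{with } u=(u_1,\dots,u_k)^T \text{ and } V_{ii}=u_{i+1},$$

$$x_+=v+\omega(Z),\qquad x_-=v-\omega(Z),\qquad x_0=u_1-\omega(Z).$$

Here $Z$, $v$ and $u_1,\dots,u_{k+1}$ are independent parameters, and the off-diagonal entries of $V$ are free. The indices of the block $I$, the first index of $X_2$ and the index of $x_+$ are called *anchors*. An entry outside the five blocks is zero if its row or column is an anchor, and is free otherwise. The problem is to minimize

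$$10\operatorname{tr}Z+u_{k+1}+v\qquad\text{subject to } X\succeq0.$$

To write $P(z)$ in the form $(P)$, take $Z$, $V$, $u_1$, $x_+$ and the free entries as coordinates, and impose one equation for each remaining entry. Then A.1 holds and $m=\Theta(n^2)$. Since $v=(x_++x_-)/2$, we may take $C$ diagonal. The entries of $\mathcal A$ and $C$ are multiples of $1/2$, are at most $10$ in absolute value, and do not depend on $z$. Each entry of $b=b(z)$ is $0$, $1$, $\operatorname{Re}z$ or $\operatorname{Im}z$.

Denote the corresponding diagonal blocks of a dual matrix $S$ by

$$S_1=\begin{bmatrix}*&-R\\-R^T&H\end{bmatrix},\qquad S_2=\begin{bmatrix}*&-c^T\\-c&\operatorname{Diag}(h)\end{bmatrix},\qquad s_+,\quad s_-,\quad s_0.$$

The dual equation says that $S-C$ is orthogonal to $\ker\mathcal A$. Varying the parameters one at a time, we find that it holds if and only if $S$ vanishes at the free positions and

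$$s_++s_-=1,\qquad h_k=1,\qquad h_{i-1}=2c_i\ \ (2\le i\le k),\qquad s_0=2c_1, \tag{8}$$

$$H\bullet E-2R\bullet Y(\sigma\mathcal Q(E))+(s_+-s_--s_0)\,\omega(E)=10\operatorname{tr}E\quad\text{for all } E\in\mathcal S^{4k}. \tag{9}$$

**Lemma 3.2** *$P(z)$ and its dual have a feasible pair with $X^0\succeq I/(8k)$, $S^0\succeq I/4$ and $X^0\bullet S^0=\mathcal O(n)$.*

*Proof.* Take both matrices block diagonal. For $X^0$ let $Z=I$, $v=1$, $V=I/(4k)$ and $u_i=1/(4k)$ for all $i$. For $S^0$ let $S_1=10I$, $(s_+,s_-,s_0)=(3/4,1/4,1/2)$, $h=(1,\dots,1)$ and $c=(1/4,1/2,\dots,1/2)$, and let the first entry of $S_2$ be $k$. Equations (8) and (9) hold, and the eigenvalue bounds follow by taking Schur complements. ∎

Let $\zeta$ be as in Lemma 3.1, and put

$$\bar Y=Y(\zeta),\qquad \delta=\operatorname{Re}\zeta_{\ell+1}.$$

For $a\ge\max\{\delta,0\}$, let $X^a$ be the block diagonal matrix with

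$$Z=\bar Y^T\bar Y,\qquad v=|\delta|,\qquad u_i=a^{2^{i-1}},\qquad V=uu^T. \tag{10}$$

By (7) and the equation defining $\zeta$, this choice gives $Y=\bar Y$ and $\omega(Z)=\delta$. Hence $X^a$ is feasible. The next lemma supplies dual solutions whose first two blocks are complementary to those of $X^a$.

**Lemma 3.3** *Let $a\in[0,1/2]$ and $\beta\in[0,1]$, and let $u$ be as in (10). There is exactly one block diagonal solution $S^{a,\beta}$ of (8) and (9) with $s_+=\beta$ and*

$$S_1=\begin{bmatrix}-\bar Y\\I\end{bmatrix}H\begin{bmatrix}-\bar Y\\I\end{bmatrix}^T,\qquad S_2=\begin{bmatrix}-u^T\\I\end{bmatrix}\operatorname{Diag}(h)\begin{bmatrix}-u^T\\I\end{bmatrix}^T. \tag{11}$$

*It is dual feasible and has $H\succ0$. If $a>0$, then $h>0$ and $s_0>0$. If $a=0$, then $s_0=0$ and $X_2\bullet S_2=u_{k+1}$ for every feasible $X$.*

*Proof.* Here $c_i=u_ih_i$, so (8) determines $h_k,\dots,h_1,s_0$ in turn. They lie in $[0,1]$ and have the stated properties. In particular, $\lambda\equiv s_+-s_--s_0$ satisfies $|\lambda|\le2$.

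Define a linear operator on $\mathcal S^{4k}$ by

$$\mathcal E(E)=\bar Y^TY(\sigma\mathcal Q(E))+Y(\sigma\mathcal Q(E))^T\bar Y.$$

By (7) and $\|\zeta\|\le1/20$, both $\|\mathcal E(E)\|_F$ and $|\operatorname{tr}\mathcal E(E)|$ are at most $\|E\|_F/5$. Thus $\mathcal E^*$ has operator norm at most $1/5$, and $\|\mathcal E^*(I)\|_F\le1/5$. Write $\omega(E)=\Omega\bullet E$, where $\|\Omega\|_F\le1$. Since $R=\bar YH$, equation (9) becomes

$$(H-10I)-\mathcal E^*(H-10I)=10\,\mathcal E^*(I)-\lambda\Omega.$$

It has a unique solution, and $\|H-10I\|_F\le(2+2)/(4/5)=5$. Hence $H\succ0$. ∎

**Theorem 3.4** *Suppose that $\delta\ne0$, and let $a=\max\{\delta,0\}$. Then $X^*=X^a$ is optimal for $P(z)$. If $\delta>0$, then $(X^*,S^*)=(X^\delta,S^{\delta,0})$ is the only primal-dual optimal pair, and it is strictly complementary.*

*Proof.* By (6), $a<1/2$. Take $\beta=0$ if $\delta>0$, and $\beta=1$ if $\delta<0$. Then $X^aS^{a,\beta}=0$, block by block, so both matrices are optimal.

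Let $\delta>0$. The ranks of $X_1,S_1,X_2,S_2$ are $2k-1,\ 4k,\ 1,\ k$, and $x_+,s_-,s_0$ are positive. So the pair is strictly complementary.

Any optimal $X$ has its range in $\ker S^*=\operatorname{range}X^*$. This subspace is a graph over the anchor coordinates. Therefore $X$ is determined by its anchor submatrix $\operatorname{Diag}(I,1,x_+)$, and it agrees with $X^*$ except possibly in $x_+$. The equation $x_+=x_-+2\omega(Z)$ then gives $X=X^*$.

Similarly, any optimal $S$ has its range in $\ker X^*$, so it is determined by its submatrix on the remaining indices. Since $S$ vanishes at the free positions, this submatrix is $\operatorname{Diag}(H,\operatorname{Diag}(h),s_-,s_0)$. Hence $S$ is block diagonal, has the form (11), and has $s_+=0$. Lemma 3.3 gives $S=S^*$. ∎

We write $P_k$ for $P(1/40)$. Its data have length $9$. By (5) and (6), its value of $\delta$ satisfies

$$0<\delta\le36^{-2^\ell}. \tag{12}$$

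By Lemma 3.2 and Theorem 3.4, $P_k$ satisfies A.1–A.3 with $(W,\Delta C,\Delta b)=(I,0,0)$.

## 4 Error bound analysis

The main result of this section is the following. Its proof is given after a lemma that is also needed in Section 5.

**Theorem 4.1** *There hold:*

*i) for every problem of order $n$ that satisfies A.1–A.3 and has data of length $L$, the constant in (2) satisfies $\log_2M\le L\,2^{\mathcal O(n^2)}$;*

*ii) for $P_k$ with $(\Delta C,\Delta b)=(0,0)$, we have $\log_2M\ge2^{(n-3)^2/49}$.*

**Lemma 4.2** *Every feasible pair of $P_k$ satisfies*

$$v+u_{k+1}\le X\bullet S+2\delta. \tag{13}$$

*If $(X,S)\in\mathcal N(\theta)$ and $\mu\ge\delta$, then*

$$\|S-S^*\|_F\ge\frac\theta{3n}. \tag{14}$$

*If in addition $\mu\le1$, then*

$$\frac\theta{3n}\,\mu^{1/D}\le x_0\le3n\,\mu^{1/D}. \tag{15}$$

*Proof.* Let $S'=S^{0,1/2}$. By Lemma 3.3, $X\bullet S'\ge v+u_{k+1}$ and $X^*\bullet S'=\delta+\delta^D\le2\delta$. Moreover, $(X-X^*)\bullet S'=C\bullet(X-X^*)\le X\bullet S$. This proves (13).

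If $\mu\ge\delta$, then $v$ and $u_{k+1}$ are at most $(n+2)\mu$. Since $|\omega(Z)|\le v$, we get $x_+\le3n\mu$. Lemma 2.2 gives $s_+\ge\theta/(3n)$, whereas the corresponding entry of $S^*$ is zero. This proves (14).

Since $X_2\succeq0$, we have $u_{i+1}\ge u_i^2$, and so $|u_1|^D\le u_{k+1}$. For $\mu\le1$ it follows that

$$x_0\le((n+2)\mu)^{1/D}+(n+2)\mu\le3n\mu^{1/D}.$$

Finally, let $a=\mu^{1/D}\ge\sqrt\delta\ge2\delta$. The cost of $X^a$ exceeds the optimal value by $\mu-\delta^D$, and its entry $x_0$ equals $a-\delta\ge a/2$. Lemma 2.2 gives the lower bound in (15). ∎

*Proof of Theorem 4.1.* For ii), apply (14) with $\theta=1$ to the point of the central path with $\nu=\delta$. By (2), $M\delta\ge1/(3n)$. Now (12) gives $M\ge2^{2^\ell}$.

For i), let $\mathcal T$ be the set of all $c\ge0$ for which there are $0<\nu'\le\nu\le1$ and $W$ with $\|W-I\|\le1/2$ such that the path with weight $W$ satisfies

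$$\|p(\nu)-p(\nu')\|_F\ge c\,(\nu+\sqrt\nu\,\|W_{BN}\|_F).$$

Letting $\nu'\downarrow0$ shows that $M\le\sup\mathcal T$. The triangle inequality and (2) show that $\sup\mathcal T\le2M<\infty$.

Membership in $\mathcal T$ can be expressed by polynomial equations of bounded degree in $\mathcal O(n^2)$ existentially quantified variables:

- The nonlinear conditions in (1) are expressed by $U=J^TJ$, $X=U^2$ and $USU=\nu W$.
- The projector $\Pi$ equals $X^*K$, where $(X^*,S^*)$ is feasible, $X^*S^*=0$ and $(X^*+S^*)K=I$.
- Each semidefinite inequality is expressed by a factorization. Scalar inequalities, norms and square roots need $\mathcal O(1)$ further variables.

Clear denominators and sum the squares of the equations. This gives one equation whose coefficients have $\mathcal O(L+\log n)$ bits.

We use the following case of [5, Theorem 14.16]. Eliminating one block of $r$ quantified variables from a bounded-degree equation, with one free variable and $\tau$-bit integer coefficients, yields a quantifier-free formula whose polynomials have integer coefficients of $\tau2^{\mathcal O(r)}$ bits. The boundary point $\sup\mathcal T$ is a root of one of the nonzero polynomials in this formula. Cauchy's bound on roots proves i). ∎

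The construction also shows that the exponent $n^2$ in the bound of Porkolab and Khachiyan cannot be lowered.

**Corollary 4.3** *For every $k\ge2$ there is a strictly feasible linear matrix inequality of order $14k+9$, with integer coefficients bounded by an absolute constant, all of whose solutions have norm at least $2^{2^{k^2}}$.*

*Proof.* Take as variables the parameters of $X$ in $P_k$, the vector $y$ and a scalar $t$. Impose

$$X\succeq0,\qquad C-\mathcal A^*y\succeq0,\qquad C\bullet X-b^Ty\le v/2,\qquad \begin{bmatrix}v&1\\1&t\end{bmatrix}\succeq0,$$

and clear denominators. At the optimal pair the duality gap is $0$ and $v=\delta>0$. So a nearby strictly feasible pair, together with a large $t$, satisfies all the constraints strictly. By (13), every solution has $v\le4\delta$, and hence $t\ge1/(4\delta)$. Now use (12). ∎

## 5 The onset of superlinear convergence

Problem $P_k$ has a unique and strictly complementary solution, and is therefore nondegenerate [1]. It thus meets the regularity hypotheses of the local convergence results in [2, 9]. By (15), however, $x_0$ behaves like $\mu^{1/D}$ throughout the range $\delta\le\mu\le1$. Monteiro and Wright [15] observed that fractional powers obstruct fast convergence of first-order methods. Here they also obstruct high-order and reparametrized steps, such as those of [13], as long as the degree is less than $D$.

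A *polynomial arc of degree $d$* is a map $\alpha\in[0,1]\mapsto(X(\alpha),S(\alpha))$ whose entries are polynomials of degree at most $d$. The parameter $\alpha$ need not be related to $\mu$.

**Theorem 5.1** *Consider a continuous curve in the neighborhood $\mathcal N(\theta)$ of $P_k$ that consists of finitely many polynomial arcs of degree less than $2^k$. Suppose that it starts at a point with $\mu\ge1$ and ends at distance less than $\theta/(3n)$ from the optimal pair. Then the number of arcs is at least*

$$\frac{2^{k^2-5k-3}}{\ln(3n/\theta)}.$$

The proof rests on the following lemma.

**Lemma 5.2** *Let $f$ and $g$ be real polynomials of degree less than $D$ that are positive on a compact interval $J$. If $|D\ln f-\ln g|\le\Lambda$ on $J$, then*

$$\max_J\ln g-\min_J\ln g\le16D^3(\Lambda+2D^2).$$

*Proof.* We may assume that $g$ is not constant. Mark the real parts of the roots of $fg$. Cut $J$ at the marked points and at the midpoints between consecutive ones. This gives at most $4D$ intervals. On each of them, one marked point $\beta$ is nearest to the variable $\alpha$, and $t=|\alpha-\beta|$ is monotone.

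Every root $\rho$ of $fg$ satisfies $|\alpha-\rho|\ge t$. By the triangle inequality,

$$\tfrac12\max\{t,|\beta-\rho|\}\le|\alpha-\rho|\le2\max\{t,|\beta-\rho|\}.$$

Cut again wherever $t=|\beta-\rho|$ for some root $\rho$. There are now at most $8D^2$ intervals. On the interior of each,

$$\ln f=c_1+d_1\ln t+\epsilon_1,\qquad \ln g=c_2+d_2\ln t+\epsilon_2,$$

where $c_1,c_2$ are constants, $d_1,d_2\in\{0,\dots,D-1\}$, and $|\epsilon_1|,|\epsilon_2|\le D$.

If $d_2=0$, then $\ln g$ varies by at most $2D$. Otherwise $Dd_1-d_2$ is a nonzero integer, so the hypothesis implies that $\ln t$ varies by at most $2(\Lambda+2D^2)$. In either case $\ln g$ varies by at most $2D(\Lambda+2D^2)$. Summing over the intervals proves the lemma. ∎

*Proof of Theorem 5.1.* By (14), the curve ends with $\mu<\delta$. It therefore contains a subcurve that goes from $\mu=1$ to $\mu=\delta$ and stays in the range $\delta\le\mu\le1$.

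Both $x_0$ and $\mu$ are affine functions of a feasible pair. On each arc they are thus polynomials of degree less than $D$. By (15), Lemma 5.2 applies to each arc of the subcurve with $f=x_0$, $g=\mu$ and $\Lambda=D\ln(3n/\theta)$. Since $D\ge4$ and $\ln(3n/\theta)>3$, one arc decreases $\ln\mu$ by at most $16D^5\ln(3n/\theta)$. By (12), the total decrease is at least $2^{\ell+1}$. ∎

The order of the exponent is optimal. Consider any strictly feasible problem that satisfies A.1 and A.2 and has data of length $L$. Start the short-step method [14] at the central point with $\nu=1$. By (2) and Theorem 4.1(i), it comes within distance $\epsilon\in(0,1)$ of the optimal set after $L\,2^{\mathcal O(n^2)}+\mathcal O(\sqrt n\log(1/\epsilon))$ iterations.

## 6 Total curvature of the weighted central path

We now bound how much a path can turn. The bounds involve only $n$, and not the length of the data.

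**Theorem 6.1** *There hold:*

*i) under A.1–A.3, every weighted central path of a problem of order $n$ has total curvature at most $2^{\mathcal O(n^2)}$;*

*ii) for $P_k$, let $\Delta C=0$ and $\Delta b=b((1+\mathrm i)/40)-b(1/40)$. For every $W$ as in A.3 with $\operatorname{tr}W\le64^{-2^\ell}$, the weighted central path has total curvature at least $c\,2^{k^2}/n^2-2$, where $c>0$ is an absolute constant.*

In ii), $W$ may be a multiple of $I$, so that the path is perfectly centered.

*Proof.* For i) we follow the method of [7]. By Proposition 2.1(i), $\dot p(\nu)$ is the unique solution of the system obtained by differentiating (1). For almost every unit vector $a$, the analytic function $\langle a,\dot p\rangle$ is not identically zero, so its zeros in $(0,1]$ are isolated.

Introduce $U=X^{1/2}$ as in Section 4, together with the derivatives of $U,X,S,y$. The set of zeros is then the projection of a real algebraic set defined by equations of bounded degree $d$ in $r=\mathcal O(n^2)$ variables. Such a set has at most $d(2d-1)^{r-1}$ connected components [12], and each component projects to a single zero. Now apply C.1.

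For ii), let $z(\nu)=(1+\mathrm i\nu)/40$, so that $1/40\le|z(\nu)|\le1/25$. Lemma 3.2 shows that A.3 holds. The point $p(\nu)$ is a feasible pair for $P(z(\nu))$ with duality gap at most $\operatorname{tr}W$.

By (5), the numbers $\zeta_g$ associated with $z(\nu)$ have continuous arguments $\phi_g(\nu)$ satisfying

$$\phi_1(\nu)=\arctan\nu,\qquad \phi_g(0)=0,\qquad |\phi_{g+1}-2\phi_g|\le\arcsin(1/9)<1/8.$$

Hence $\phi_{\ell+1}(1)\ge2^\ell(\pi/4-1/8)>2^{\ell-3}\pi$. For $j=1,\dots,2^{\ell-3}$, let $\nu_j$ be the first parameter at which $\phi_{\ell+1}=j\pi$. These parameters increase with $j$. The value $\delta_j$ of $\delta$ for $P(z(\nu_j))$ has sign $(-1)^j$, and (6) gives

$$|\delta_j|\ge45^{-2^\ell}\ge2\operatorname{tr}W.$$

Let $X^*$ be the solution of $P(z(\nu_j))$ from Theorem 3.4. Then $X^*\bullet S(\nu_j)\le\operatorname{tr}W$. If $\delta_j>0$, the entry $x_+$ of $X^*$ is $2\delta_j$, so $s_+(\nu_j)\le1/4$. If $\delta_j<0$, the entry $x_-$ is $2|\delta_j|$, so $s_-(\nu_j)\le1/4$ and $s_+(\nu_j)\ge3/4$. The path therefore has length at least $(2^{\ell-3}-1)/2$.

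With $(X^0,S^0)$ as in Lemma 3.2 for $P(z(\nu))$, we have

$$X(\nu)\bullet S^0+X^0\bullet S(\nu)=X(\nu)\bullet S(\nu)+X^0\bullet S^0=\mathcal O(n).$$

Hence $\|p(\nu)\|_F=\mathcal O(n^2)$, and C.3 completes the proof. ∎

The last argument uses infeasibility. For the feasible central path we obtain a weaker bound by a different use of the off-diagonal block. The proof adapts the argument of [3], where each new group of constraints doubles the number of turns. Here each new pair of rows multiplies that number by $r$.

**Theorem 6.2** *For all integers $r\ge2$ and $h\ge1$, there is a strictly feasible problem of order $r+2h+3$ with real data, satisfying A.1 and A.2, whose central path has total curvature at least $r^h-1$. Consequently, the feasible central path of a problem of order $n$ can have total curvature $n^{(1/2-o(1))n}$.*

For a linear program with $n$ nonnegative variables, the proof of Theorem 6.1(i) gives the upper bound $2^{\mathcal O(n)}$.

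*Proof.* Let $t>1$, $R_j=(2r)^{-j}$, and $a_{ji}=-R_{j-1}/4+iR_j$ for $1\le j\le h$ and $0\le i\le r$. The variables are $u_0$ and the numbers $\eta_{ji}$. Put

$$v_0=1,\qquad u_j=\sum_{i\text{ even}}\eta_{ji},\qquad v_j=\sum_{i\text{ odd}}\eta_{ji}.$$

We minimize $u_0/t$ subject to $u_h\ge0$, $v_h\ge0$ and

$$\sum_i(t^{a_{ji}}\eta_{ji})^2\le u_{j-1},\qquad \sum_i(t^{-a_{ji}}\eta_{ji})^2\le v_{j-1},\qquad j=1,\dots,h. \tag{16}$$

Let the $2h$ vectors whose squared norms appear in (16) be the columns of $Y$. Let $Z$ have the right-hand sides of (16) on its diagonal and free entries elsewhere. Then (16) holds if and only if $X_1=\left[\begin{smallmatrix}I&Y\\Y^T&Z\end{smallmatrix}\right]\succeq0$ for some choice of the free entries, and likewise for strict inequalities. We take $X=\operatorname{Diag}(X_1,\Gamma u_h,\Gamma v_h)$ with $\Gamma\ge1$. Its order is $r+2h+3$.

For $\lambda\in[-1,1]$, define $U_0=\lambda$, $V_0=0$ and

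$$w_{ji}=\min\{U_{j-1}/2-a_{ji},\ V_{j-1}/2+a_{ji}\},\qquad U_j=\max_{i\text{ even}}w_{ji},\qquad V_j=\max_{i\text{ odd}}w_{ji}.$$

All of these are nondecreasing in $\lambda$. By induction on $j$, the choice $u_0=t^\lambda$, $\eta_{ji}=t^{w_{ji}}/(r+2)$ is strictly feasible, with $u_j\ge t^{U_j}/(r+2)$ and $v_j\ge t^{V_j}/(r+2)$. The optimal value is $0$ and is attained at a single point, so the dual is strictly feasible too.

Consider the central point with $\nu=t^{\lambda-1}$. Its duality gap gives $u_0\le(r+2h+3)t^\lambda$. Induction using (16) then bounds $u_j/t^{U_j}$ and $v_j/t^{V_j}$ from above. Lemma 2.2, applied to the feasible point just constructed, bounds them from below. Thus, for some $K$ depending only on $r$ and $h$,

$$K^{-1}\le u_h/t^{U_h}\le K,\qquad K^{-1}\le v_h/t^{V_h}\le K. \tag{17}$$

Write $\Delta_j=U_j-V_j$. Then

$$w_{ji}=(U_{j-1}+V_{j-1})/4-|\Delta_{j-1}/4-a_{ji}|.$$

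As $\Delta_{j-1}/4$ moves from $a_{ji}$ to $a_{j,i+1}$, the value $\Delta_j$ therefore moves linearly from $(-1)^iR_j$ to $(-1)^{i+1}R_j$. One traversal of $[-R_{j-1},R_{j-1}]$ by $\Delta_{j-1}$ produces $r$ traversals of $[-R_j,R_j]$ by $\Delta_j$. Hence there are $r^h+1$ increasing values of $\lambda$ at which $\Delta_h$ alternates between $R_h$ and $-R_h$.

Take two consecutive values, and mark the earlier one with primes. If $\Delta_h=R_h$, monotonicity gives

$$U_h-R_h=V_h\ge V_h'\ge U_h'.$$

By (17), the direction of the chord from $(u_h',v_h')$ to $(u_h,v_h)$ tends to $(1,0)$ as $t\to\infty$. If $\Delta_h=-R_h$, it tends to $(0,1)$. Fix $t$ so large that all $r^h-1$ turning angles of this planar polygon exceed $1$.

Changing $\Gamma$ transforms $X(\nu)$ by a diagonal congruence and $S(\nu)$ by the inverse congruence. As $\Gamma\to\infty$, all entries other than $\Gamma u_h$ and $\Gamma v_h$ stay bounded. So, for large $\Gamma$, the turning angles of the corresponding polygon inscribed in the central path also exceed $1$.

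This property involves finitely many central points, so it survives a small perturbation of the data. Strict complementarity is generic [1], and we may therefore arrange A.2. Now C.2 gives the first claim. For the second, take $h=\lfloor(n-n/\ln n)/2\rfloor$ and $r=n-2h-3$. ∎

## 7 Concluding remarks

Strict complementarity fixes the rate at which a weighted central path converges. Even together with uniqueness and small data, it does not prevent that rate from being hidden until $\log(1/\nu)$ is exponential in $n^2$.

Theorem 5.1 concerns methods whose steps are polynomial arcs that stay in $\mathcal N(\theta)$. It is not a lower bound for all SDP algorithms. Our problems have $m=\Theta(n^2)$, and we have not determined the sharp dependence on both $m$ and $n$.

For the feasible central path, Theorems 6.1 and 6.2 place the worst-case total curvature between $n^{(1/2-o(1))n}$ and $2^{\mathcal O(n^2)}$. We have not closed this gap.

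## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Mathematical Programming, 77 (1997), pp. 111–128.

[2] ——, *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM Journal on Optimization, 8 (1998), pp. 746–768.

[3] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, 2 (2018), pp. 140–178.

[4] S. Basu and A. Mohammad-Nezhad, *On the central path of semidefinite optimization: degree and worst-case convergence rate*, SIAM Journal on Applied Algebra and Geometry, 6 (2022), pp. 299–318.

[5] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[6] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, *On the local stability of semidefinite relaxations*, Mathematical Programming, 193 (2022), pp. 629–663.

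[7] J.-P. Dedieu, G. Malajovich, and M. Shub, *On the curvature of the central path of linear programming theory*, Foundations of Computational Mathematics, 5 (2005), pp. 145–171.

[8] M. Halická, *Analyticity of the central path at the boundary point in semidefinite programming*, European Journal of Operational Research, 143 (2002), pp. 311–324.

[9] M. Kojima, M. Shida, and S. Shindoh, *A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh-Haeberly-Overton search direction*, SIAM Journal on Optimization, 9 (1999), pp. 444–465.

[10] Z. Lu and R. D. C. Monteiro, *Error bounds and limiting behavior of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$*, SIAM Journal on Optimization, 15 (2004), pp. 348–374. Result numbers refer to the manuscript of March 2004.

[11] J. Milnor, *On the total curvature of knots*, Annals of Mathematics, 52 (1950), pp. 248–257.

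[12] ——, *On the Betti numbers of real varieties*, Proceedings of the American Mathematical Society, 15 (1964), pp. 275–280.

[13] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[14] R. D. C. Monteiro, *Primal-dual path-following algorithms for semidefinite programming*, SIAM Journal on Optimization, 7 (1997), pp. 663–678.

[15] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Computational Optimization and Applications, 3 (1994), pp. 131–155.

[16] R. D. C. Monteiro and P. Zanjácomo, *General interior-point maps and existence of weighted paths for nonlinear semidefinite complementarity problems*, Mathematics of Operations Research, 25 (2000), pp. 381–399.

[17] G. Pataki and A. Touzov, *How do exponential size solutions arise in semidefinite programming?*, SIAM Journal on Optimization, 34 (2024), pp. 977–1005.

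[18] L. Porkolab and L. Khachiyan, *On the complexity of semidefinite programs*, Journal of Global Optimization, 10 (1997), pp. 351–365.

[19] F. A. Potra and R. Sheng, *A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming*, SIAM Journal on Optimization, 8 (1998), pp. 1007–1028.

[20] V. Strassen, *Relative bilinear complexity and matrix multiplication*, Journal für die reine und angewandte Mathematik, 375/376 (1987), pp. 406–443.

[21] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM Journal on Optimization, 10 (2000), pp. 1228–1248.

[22] S. P. Tarasov and M. N. Vyalyi, *Semidefinite programming and arithmetic circuit evaluation*, Discrete Applied Mathematics, 156 (2008), pp. 2070–2078.
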